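# Inference for Batched Bandits with Many Batches: A Sharp Normal Approximation without Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

The Batched OLS (BOLS) statistics of Zhang, Janson and Murphy are jointly asymptotically normal when the number of batches $T$ is fixed and the action probabilities are clipped. We determine how far this approximation extends. For every two-arm algorithm and every $T$, the joint law of the studentized BOLS statistics differs from the standard normal law, on all convex sets and all increasing sets, by at most a constant times $(\mathbb E\sum_t 1/N_t)^{1/2}$. Here $N_t$ is the number of pulls of the less sampled arm in batch $t$. The rewards need only three moments, and their variances may be unknown and vary across arms and batches. Bernoulli rewards attain this rate. In particular, with $N$ pulls per arm and batch, the approximation is uniformly valid if and only if $T=o(N)$. The upper bound extends to contextual bandits with vanishing exploration.

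## 1 Introduction

Adaptive experiments are often updated many times. A mobile health study that revises its policy every night for a year has hundreds of batches, and on most days the arm that looks worse may go to only a few dozen users. Afterwards the investigators want to know whether the treatment worked, and on which days. The validity of their answers depends on the joint distribution of hundreds of dependent statistics, each computed from a modest sample.

Zhang, Janson and Murphy [23] proposed estimating the *margin*, the difference between the mean rewards of two arms, separately in each batch. They proved that the resulting $T$ standardized BOLS estimates converge to independent standard normals, whatever the margin and however the means drift. Their theorem keeps $T$ fixed, assumes a common error variance, and gives no rate. It requires action probabilities to be clipped, and in the contextual case the clipping level must be constant. Applying the Berry–Esseen theorem once per batch gives an error of order $T/\sqrt N$ when each arm receives at least $N$ pulls per batch. This is uninformative once $T$ reaches $\sqrt N$.

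**Our main result is a finite-sample form of the BOLS theorem for any algorithm and any number of batches.** Let $Z_t$ be the estimation error in batch $t$ divided by its estimated standard error, let $N_{t,0},N_{t,1}$ be the realized arm counts, and let $G\sim\mathcal N(0,I_T)$. We prove

$$
\sup_K\big|\mathbb P\big((Z_1,\dots,Z_T)\in K\big)-\mathbb P(G\in K)\big|
\le CM\Big(\mathbb E\sum_{t=1}^T\frac1{\min(N_{t,0},N_{t,1})}\Big)^{1/2}. \tag{1}
$$

The supremum is over convex sets and increasing sets, $M$ bounds a normalized third moment, and $C$ is an absolute constant. The algorithm enters only through its counts. It may be deterministic or unknown to the analyst, and it may choose the batch sizes.

**Our second result is that the order of (1) cannot be improved.** For every fixed schedule of sufficiently large counts, a half-space and Bernoulli rewards attain it. With $N$ pulls per arm and batch and $T/N\to\infty$, the pooled studentized test can reject a true null hypothesis with probability tending to one.

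The upper bound follows from a general principle (Theorem 1). If each term of an adapted sequence is conditionally close to normal, with an error that decays in the tails, then on convex sets these errors add in squares. The terms need not be martingale differences, and the sizes of their errors may depend on the past.

## 2 Related Work

**Batched Bandits** The closest results are the BOLS theorems of [23] and their heteroskedastic extension by Kemper and Rostam-Afschar [13]. The latter prove asymptotic normality of the pooled studentized statistic for fixed $T$, constant clipping and $2+\nu$ moments. We use their batch statistics. Hirano and Porter [11] give Gaussian limit representations for a fixed number of batches.

**Adaptive Weighting** Decorrelated and adaptively weighted estimators [6, 9] allow the policy to change many times. They concern a fixed number of parameters, whereas the vector in (1) has one coordinate per batch.

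**Normal Approximation over Convex Sets** For a standardized sum of independent vectors $\xi_i\in\mathbb R^D$, Bentkus [2] obtained the bound $CD^{1/4}\sum_i\mathbb E|\xi_i|^3$. Fang and Koike [7] obtained $CD^{1/4}(\sum_i\mathbb E|\xi_i|^4)^{1/2}$ up to a logarithm. Cai, Yang and Zhang [3] removed the logarithm and treated nonlinear statistics of independent data. Ling [14] and Zhilova [24] recently proved bounds for independent sums without the factor $D^{1/4}$.

A fourth-moment bound without that factor has the same order as (1) when the design is non-adaptive and the variances are known. What is new in (1) is that the design is adaptive, the counts are random, and the variances are estimated in each batch under three moments. Bounds for vector martingales [21, 22] do not apply directly, because studentized statistics are not martingale differences. Their bias is in fact what makes (1) sharp.

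**Tools from Earlier Work** Our proof uses Lindeberg's replacement method. For increasing sets it adapts the Cauchy–Schwarz argument of O'Donnell and Servedio [15] for monotone decision trees. Convex sets need an additional supermartingale. We build it from the gap function of a monotone operator, a special value of the Fitzpatrick function [8], and analyze it by the transport argument of Talagrand [18] and Cordero-Erausquin [4]. Within one batch we rely on the self-normalized moderate deviation theorem of Jing, Shao and Wang [12].

## 3 Problem Formulation

**Setup and Notation** Batch $t\in[1:T]$ has $n_t$ units with regressors $X_{t,i}\in\mathbb R^p$ and rewards

$$R_{t,i}=X_{t,i}^\top\beta_t+\epsilon_{t,i}.$$

For two arms, $X_{t,i}=(1-A_{t,i},A_{t,i})^\top$, where $A_{t,i}\in\{0,1\}$ is the action. In a contextual bandit, $X_{t,i}$ places the context in the block of the chosen arm.

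Let $(\mathcal G_t)_{t=0}^T$ be a filtration. The rewards of batch $t$ are $\mathcal G_t$-measurable. Its size, its regressors and $\beta_t$ are $\mathcal G_{t-1}$-measurable. Nothing else is assumed about the algorithm.

**Condition 1 (Errors).** Given $\mathcal G_{t-1}$, the errors $\epsilon_{t,1},\dots,\epsilon_{t,n_t}$ are independent, with mean zero and variances at least $\sigma_t^2$. The scale $\sigma_t>0$ is $\mathcal G_{t-1}$-measurable and need not be known.

**Condition 2 (Moments).** For some $\nu\in(0,1]$ and $M\ge1$, we have $\mathbb E[|\epsilon_{t,i}|^{2+\nu}\mid\mathcal G_{t-1}]\le M\sigma_t^{2+\nu}$ for all $t,i$.

**Batch Statistics** The target is $\Delta_t=c_t^\top\beta_t$ for a nonzero $\mathcal G_{t-1}$-measurable vector $c_t$. Write $\underline X_t=\sum_iX_{t,i}X_{t,i}^\top$ and

$$w_{t,i}=c_t^\top\underline X_t^{-1}X_{t,i},\qquad h_{t,i}=X_{t,i}^\top\underline X_t^{-1}X_{t,i},\qquad h_t=\max_ih_{t,i}.$$

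With $\hat\epsilon_{t,i}$ the least squares residuals of batch $t$, define

$$\hat\Delta_t=\sum_iw_{t,i}R_{t,i},\qquad \hat v_t=\sum_i\frac{w_{t,i}^2\hat\epsilon_{t,i}^2}{1-h_{t,i}},\qquad Z_t=\frac{\hat\Delta_t-\Delta_t}{\sqrt{\hat v_t}}. \tag{2}$$

We set $h_t=1$ if $\underline X_t$ is singular, and $Z_t=0$ whenever (2) is undefined. For two arms and $c_t=(-1,1)^\top$, the statistic $Z_t$ is Welch's statistic and $h_t=1/\min(N_{t,0},N_{t,1})$.

**Distance to Normality** Let $\gamma$ be the standard Gaussian measure, with the dimension clear from context. In one dimension its density is $\phi$, its distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

**Definition 1.** For $Z=(Z_1,\dots,Z_T)$ with $Z_t\in\mathbb R^q$, let
$$\rho(Z)=\sup_K|\mathbb P(Z\in K)-\gamma(K)|,$$
where $K$ ranges over Borel convex subsets of $\mathbb R^{Tq}$. When $q=1$, $K$ also ranges over Borel increasing sets, meaning those for which $z\in K$ and $z'\ge z$ coordinatewise imply $z'\in K$.

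The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless we say that they depend on $q$.

## 4 Normal Approximation over Many Batches

### 4.1 Conditions for Joint Normality

For $A\subset\mathbb R^q$ let $\omega(A)=\sup_{y\in\partial A}e^{-2|y|^2/5}$, with $\omega(A)=0$ if the boundary is empty.

**Definition 2.** A probability measure $\mu$ on $\mathbb R^q$ is *$\tau$-normal* if
$$|\mu(A)-\gamma(A)|\le\tau\,\omega(A)+\tau^2\quad\text{for every Borel convex }A.$$

**Theorem 1 (Errors add in squares).** *Let $Z_1,\dots,Z_T$ be any adapted random vectors in $\mathbb R^q$. Suppose that the law of $Z_t$ given $\mathcal G_{t-1}$ is almost surely $\tau_t$-normal, where $\tau_t\ge0$ is $\mathcal G_{t-1}$-measurable. Then*
$$\rho(Z)\le C_q\Big(\mathbb E\sum_{t=1}^T\tau_t^2\Big)^{1/2},$$
*where $C_q$ depends only on $q$.*

The proof replaces one $Z_t$ at a time by a Gaussian. The cost of a replacement is $\tau_t$ times the oscillation of the conditional Gaussian probability of $K$. For increasing $K$, the squared oscillations are bounded by the conditional variances of a bounded martingale, so their expected sum is bounded. This fails for convex $K$, because a thin slab has large oscillation and almost no variance. We construct a second bounded process that controls these steps. See Appendix A.

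### 4.2 Non-Normality with Too Many Batches

**Theorem 2 (Lower bound for studentized BOLS).** *Consider two arms with Bernoulli rewards of means $\beta_{t,1}=1/4$ and $\beta_{t,0}=3/4$, and let $Z_t$ be the statistic (2) for the margin. There are absolute constants $c,b_*>0$ such that the following hold.*

*(a) Suppose the algorithm satisfies $b_t\le h_t\le4b_t$ almost surely, for deterministic $b_t\le b_*$. Then some half-space $K$ satisfies*
$$|\mathbb P(Z\in K)-\gamma(K)|\ge c\min\Big\{1,\Big(\sum_{t=1}^Tb_t\Big)^{1/2}\Big\}.$$

*(b) Suppose each arm is pulled $N$ times in every batch, with $N\to\infty$ and $T/N\to\lambda$. If $0<\lambda<\infty$, then $T^{-1/2}\sum_tZ_t$ converges in distribution to $\mathcal N(-\sqrt{\lambda/6},1)$. If $\lambda=\infty$, it tends to $-\infty$ in probability.*

Part (a) covers every fixed schedule with counts at least $1/b_*$. It also covers greedy algorithms that reserve a fixed number of pulls, at least $1/b_*$, for the arm that looks worse. The rewards satisfy Condition 2 with $\nu=1$ and $M=2$. The proof is in Appendix D.

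## 5 Batched OLS with Many Batches

### 5.1 Studentized BOLS and Multi-Arm Bandits

**Theorem 3 (Normal approximation for studentized BOLS).** *Assume Conditions 1 and 2, and let $B=\sum_{t=1}^Th_t^\nu$. The statistics (2) satisfy*
$$\rho(Z)\le CM\sqrt{\mathbb EB}\qquad\text{and}\qquad\rho(Z)\le CM\sqrt b+\mathbb P(B>b)\quad\text{for every }b>0.$$
*In particular, along any sequence of experiments with $M$ bounded, $\rho(Z)\to0$ whenever $B\to0$ in probability.*

The proof is in Appendix B. Taking two arms and $\nu=1$ gives (1). For the designs and rewards of Theorem 2(a), the two theorems together give
$$\rho(Z)\asymp\min\Big\{1,\Big(\sum_tb_t\Big)^{1/2}\Big\}.$$
For those designs the condition $B\to0$ is therefore necessary as well as sufficient.

The bound has no separate dependence on $T$. For example, if each arm receives at least $m\,t\log^2(t+1)$ pulls in batch $t$, then (1) is at most $CM/\sqrt m$ for every horizon.

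The theorem also covers the means of any number of arms. Treat the units of each arm in each batch as a batch of their own. The vector of all one-sample $t$-statistics then satisfies the same bounds with $B=\sum_{t,k}\max(N_{t,k},1)^{-\nu}$.

### 5.2 BOLS for Contextual Bandits

Theorem 3 already covers one contrast per batch in a contextual bandit, with a constant that is free of the context dimension. We next treat the vector statistic of [23].

Let $c_t$ be a $\mathcal G_{t-1}$-measurable $p\times q$ matrix of rank $q$, so that $\Delta_t$, $\hat\Delta_t$ and $w_{t,i}$ lie in $\mathbb R^q$. Put
$$Z_t^\circ=v_t^{-1/2}(\hat\Delta_t-\Delta_t),\qquad v_t=\operatorname{Cov}(\hat\Delta_t\mid\mathcal G_{t-1}),$$
with $Z_t^\circ=0$ if $\underline X_t$ is singular.

**Theorem 4 (Normal approximation for vector BOLS).** *Assume Condition 1 and $\mathbb E[\epsilon_{t,i}^4\mid\mathcal G_{t-1}]\le M^2\sigma_t^4$. Then both bounds of Theorem 3 hold for $\rho(Z^\circ)$, with $B=\sum_th_t$ and a constant depending only on $q$.*

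The assumptions of the two BOLS theorems in the main text of [23] give $h_t\to0$ in probability for fixed $T$. Theorem 4 therefore contains both. The next corollary quantifies the gain under clipping.

**Condition 3 (Contexts and clipping).** The sizes $n_t$ are deterministic. Given the earlier batches, the context–action pairs $(\mathbf C_{t,i},A_{t,i})$ are i.i.d., with $\mathbf C_{t,i}\in[-u,u]^d$ and a context second moment matrix at least $lI_d$, where $l>0$. In every context, each of two given arms is chosen with probability at least a deterministic $\underline\pi_t$.

**Corollary 1 (Vanishing exploration).** *Assume Condition 3 and $m_t:=l\,n_t\underline\pi_t/(u^2d)\ge16\log d$. Form contrasts between the two given arms from the units assigned to them. Then*
$$\rho(Z)\le CM\Big(\sum_tm_t^{-\nu}\Big)^{1/2},\qquad\rho(Z^\circ)\le C_qM\Big(\sum_tm_t^{-1}\Big)^{1/2},$$
*under the assumptions of Theorems 3 and 4, respectively.*

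For constant $n_t=n$ and $\underline\pi_t=\underline\pi$, bounded $M$ and $u^2/l$, and $\nu=1$, the first bound vanishes when $Td=o(n\underline\pi)$. For fixed $d$, the whole vector of contextual margins is approximately normal when $T=o(n\underline\pi)$. The proofs are in Appendix C.

### 5.3 Tests for Non-Stationary Bandits

Under a null hypothesis that specifies $\Delta_1,\dots,\Delta_T$, the vector $Z$ is observable. Theorem 3 bounds the error of normal calibration, simultaneously at all levels, for every test statistic that is a convex or coordinatewise nondecreasing function of $Z$. Examples include:

- the pooled statistic $T^{-1/2}\sum_tZ_t$;
- the chi-squared statistic $\sum_tZ_t^2$ and the simultaneous band based on $\max_t|Z_t|$, both considered in [23];
- scan statistics over windows of batches, and monitoring boundaries for partial sums;
- Fisher's and Simes' combinations of the one-sided batch $p$-values.

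The baseline rewards and the variances may change from batch to batch.

## 6 Discussion

With three moments, the accuracy of BOLS is governed by the sum of the reciprocal arm counts. Studentized BOLS remains valid until the number of batches is comparable to the number of pulls per arm in a batch, and in general no longer.

Three limitations remain. Our lower bound concerns algorithms whose smaller counts are determined up to a constant factor, so for other algorithms we claim only that $B\to0$ is sufficient. Theorem 4 uses the true covariance, and its constant depends on $q$. Finally, the constants are not explicit.

## Appendix A. Accumulation of Errors over Batches

Constants in this appendix depend only on $q$. For $\psi:\mathbb R^q\to\mathbb R$ write

$$\gamma\psi=\int\psi\,d\gamma,\qquad\|\psi\|_*=\sup_ye^{-|y|^2/3}|\psi(y)|,\qquad[\psi]=\inf_{a\in\mathbb R}\|\psi-a\|_*.$$

### A.1 One Replacement

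**Lemma 1.** *Let $\mu$ be $\tau$-normal. Let $\psi:\mathbb R^q\to[0,1]$ be Borel with convex upper level sets, and let $\chi\in C^1[0,1]$ satisfy $|\chi'|\le2$. Then*
$$\Big|\int\chi(\psi)\,d(\mu-\gamma)\Big|\le24\tau[\psi]+2\tau^2.$$

**Proof:** Fix $a$, and let $m=\|\psi-a\|_*$ and $A_s=\{\psi>s\}$. Every neighborhood of a point $y\in\partial A_s$ contains a point where $\psi>s$ and a point where $\psi\le s$. Using the former if $s>a$ and the latter if $s<a$ gives $|s-a|\le me^{|y|^2/3}$. Hence
$$\omega(A_s)\le\min\{1,(m/|s-a|)^{6/5}\}.$$
The right side has integral $12m$ over $s\in\mathbb R$. Now write $\chi(\psi)=\chi(0)+\int_0^1\chi'(s)\mathbf 1_{A_s}\,ds$, apply Definition 2 to each $A_s$, and take the infimum over $a$. ∎

**Lemma 2.** *There is $c_0>0$ with the following property. Let $\psi:\mathbb R^q\to(0,\infty)$ be log-concave, let $a>0$, and put $\eta^2=\gamma\big(\min(|\psi-a|,a)^2\big)$. If $\eta\le c_0a$, then $\|\psi-a\|_*\le C\eta$, and $\psi\ge a/2$ on the unit ball.*

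**Proof:** By scaling, take $a=1$. Every compact set $Q$ of positive measure contains a point where $\min(|\psi-1|,1)\le\eta/\sqrt{\gamma(Q)}$.

Fix $y$ and choose such a point in each of the $2^q$ axis-parallel unit cubes with a corner at $y$. Each cube has Gaussian measure at least $ce^{-2|y|^2/3}$. There is one chosen point in each closed orthant at $y$, so no hyperplane strictly separates $y$ from them, and $y$ lies in their convex hull. Since $1-\psi\le\min(|\psi-1|,1)$, log-concavity gives
$$\psi(y)\ge1-C\eta e^{|y|^2/3}.$$
For small $c_0$ this implies $\psi\ge1/2$ and $\log\psi\ge-C\eta$ on the ball of radius 2.

For small $c_0$ the unit ball also contains a point $y_0$ with $\log\psi(y_0)\le C\eta$. Given $y\ne y_0$, let $y_1=y_0-(y-y_0)/|y-y_0|$, so that $|y_1|\le2$. Concavity along the line through $y_1,y_0,y$ gives
$$\log\psi(y)\le\log\psi(y_0)+|y-y_0|\big(\log\psi(y_0)-\log\psi(y_1)\big)\le C\eta(1+|y|).$$
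As $\eta\le1$, it follows that $\psi(y)-1\le C\eta e^{|y|^2/3}$. ∎

### A.2 A Supermartingale Majorant

Call $f=e^{-U}$ *admissible* if $U$ is nonnegative, convex, Lipschitz and continuously differentiable. Define
$$f^\sharp=e^{-g},\qquad g(x)=\sup_z\langle\nabla U(z),x-z\rangle. \tag{3}$$
For a function of no variables, $f^\sharp=1$.

The function $g$ is a supremum of affine functions. Taking $z=x$ gives $g\ge0$, and convexity of $U\ge0$ gives $g\le U$. Hence
$$f^\sharp\text{ is log-concave and }f\le f^\sharp\le1. \tag{4}$$

**Lemma 3.** *Let $f$ be admissible on $\mathbb R^j\times\mathbb R^q$, and let $\bar f(x)=\gamma f(x,\cdot)$. Then $\bar f$ is admissible, and for all $x,y$,*
$$f^\sharp(x,y)\le e^{q+|y|^2/4}(\bar f)^\sharp(x),\qquad\gamma f^\sharp(x,\cdot)\le(\bar f)^\sharp(x). \tag{5}$$

**Proof:** We may integrate out one coordinate at a time, so let $q=1$. Write $\bar f=e^{-\bar U}$. Marginals of log-concave functions are log-concave [17], so $\bar U$ is convex. It is clearly nonnegative.

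Fix $x,z\in\mathbb R^j$ and define the probability density $\pi(y)=f(z,y)\phi(y)/\bar f(z)$. Differentiation under the integral gives
$$\nabla\bar U(z)=\int\nabla_zU(z,y)\,\pi(y)\,dy,$$
so $\bar U$ is Lipschitz and continuously differentiable.

Let $S\in L^2(\pi)$ be nondecreasing and continuously differentiable. By (3),
$$\langle\nabla_zU(z,y),x-z\rangle\le g(x,S(y))-\partial_yU(z,y)\,(S(y)-y).$$
Integrate against $\pi$. Since $\pi'=-(\partial_yU+y)\pi$, integration by parts gives
$$\langle\nabla\bar U(z),x-z\rangle\le\int\big\{g(x,S(y))+1-S'(y)+y(S(y)-y)\big\}\pi(y)\,dy. \tag{6}$$
The integration by parts is valid because $S\pi$ and $S\pi'$ are integrable and $S'\ge0$.

First take $S\equiv s$. Since $y(s-y)\le s^2/4$, the right side of (6) is at most $g(x,s)+1+s^2/4$. The supremum over $z$ gives the first inequality in (5).

Next let $a=\gamma f^\sharp(x,\cdot)$, and let $S$ be the increasing rearrangement [20] of $\pi$ onto the density $\pi_1=f^\sharp(x,\cdot)\phi/a$. Both densities are positive and continuous. So $S$ is continuously differentiable and $\pi_1(S)S'=\pi$. Also $S\in L^2(\pi)$, because $\pi_1\le\phi/a$.

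Use $1-S'\le-\log S'$ and $y(S-y)\le(S^2-y^2)/2$. The expression in braces in (6) is then at most
$$g(x,S)-\log S'+\frac{S^2-y^2}2=-\log a-\log\frac{\pi(y)}{\phi(y)}.$$
Relative entropy is nonnegative, so the integral in (6) is at most $-\log a$. The supremum over $z$ gives the second inequality. ∎

The next lemma is the main step. For admissible $f$ define
$$\Psi_f=f^{3/2}+(1-f^\sharp)^2\in[0,2].$$

**Lemma 4.** *In the setting of Lemma 3, for every $x\in\mathbb R^j$,*
$$[f(x,\cdot)]^2+[f^\sharp(x,\cdot)]^2\le C\big(\gamma\Psi_f(x,\cdot)-\Psi_{\bar f}(x)\big).$$

**Proof:** Write $\psi=f(x,\cdot)$, $F=f^\sharp(x,\cdot)$, $a=\gamma\psi$ and $b=(\bar f)^\sharp(x)$. Put
$$D_1=\gamma(\psi^{3/2})-a^{3/2}\ge0,\qquad D_2=\gamma\big((F-b)^2\big).$$
By (4) and (5),
$$\gamma\Psi_f(x,\cdot)-\Psi_{\bar f}(x)=D_1+D_2+2(1-b)(b-\gamma F)\ge D_1+D_2,$$
and
$$\|\psi\|_*\le\|F\|_*\le e^qb. \tag{7}$$

If $D_2>c_0^2b^2$, then (7) proves the lemma. Assume from now on that $D_2\le c_0^2b^2$. Lemma 2 gives $[F]^2\le CD_2$ and $F\ge b/2$ on the unit ball. It remains to show $[\psi]^2\le CD_1$.

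Let $\eta^2=\gamma\big(\min(|\psi-a|,a)^2\big)$. The second derivative of $s^{3/2}$ is at least $1/(2\sqrt a)$ on $(0,2a]$, and its first-order Taylor remainder at $a$ is increasing for $s\ge a$. Therefore
$$D_1\ge\eta^2/(4\sqrt a).$$
If $\eta\le c_0a$, Lemma 2 gives $[\psi]^2\le C\eta^2\le CD_1$, as required.

Suppose instead that $\eta>c_0a$. Then $D_1\ge ca^{3/2}$, and so
$$\gamma(\psi^{3/2})\le CD_1. \tag{8}$$
Let $H=\|\psi\|_*\in(0,1]$, which is attained at some point $y_0$. Put $L=\log(2e^q/H)\ge1$. By (7) and the lower bound on $F$, we have $g(x,y')\le L$ whenever $|y'|\le1$.

For such a $y'$ let $y_s=(1-s)y_0+sy'$. Taking $z=(x,y_s)$ in (3) shows that, for $0\le s\le1/2$,
$$\frac d{ds}U(x,y_s)=\frac{\langle\nabla_yU(x,y_s),y'-y_s\rangle}{1-s}\le2L.$$
Set $s=1/(2L)$ and let $y'$ range over the unit ball. We obtain a ball of radius $1/(2L)$ on which $\psi\ge\psi(y_0)/e$ and $|y|\le\max(|y_0|,1)$. Consequently
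$$\gamma(\psi^{3/2})\ge cL^{-q}\psi(y_0)^{3/2}e^{-|y_0|^2/2}=cL^{-q}H^{3/2}\ge c'H^2.$$
The last step holds because $\sqrt H\log^q(2e^q/H)$ is bounded on $(0,1]$. With (8), this gives $[\psi]^2\le H^2\le CD_1$. ∎

### A.3 Proof of Theorem 1

Let $\delta^2=\mathbb E\sum_t\tau_t^2$. We may assume $\delta\le1$.

**Convex sets.** Let $f_T$ be admissible on $\mathbb R^{Tq}$, and define $f_{t-1}(x)=\gamma f_t(x,\cdot)$ recursively. Thus $f_0$ is the Gaussian mean of $f_T$. Write $Z_{1:t}=(Z_1,\dots,Z_t)$ and
$$\Psi_t=\Psi_{f_t}(Z_{1:t}),\qquad E_t=\gamma\Psi_{f_t}(Z_{1:t-1},\cdot)-\Psi_{t-1}.$$
By Lemma 4, $E_t\ge0$.

Condition on $\mathcal G_{t-1}$. Apply Lemma 1 to $f_t(Z_{1:t-1},\cdot)$ with $\chi(s)=s^{3/2}$, and to $f_t^\sharp(Z_{1:t-1},\cdot)$ with $\chi(s)=(1-s)^2$. Lemma 4 then gives
$$\mathbb E[\Psi_t\mid\mathcal G_{t-1}]-\Psi_{t-1}\ge E_t-C\tau_t\sqrt{E_t}-C\tau_t^2\ge\tfrac12E_t-C'\tau_t^2.$$
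Since $0\le\Psi_t\le2$, summing yields $\mathbb E\sum_tE_t\le C$.

Now apply Lemma 1 with $\chi(s)=s$ and telescope. By Lemma 4 and the Cauchy–Schwarz inequality,
$$|\mathbb Ef_T(Z)-f_0|\le C\,\mathbb E\sum_t\big(\tau_t\sqrt{E_t}+\tau_t^2\big)\le C\delta. \tag{9}$$

For a nonempty closed convex set $K$, take
$$f_T(x)=\exp\Big\{-k\Big(\sqrt{1+\operatorname{dist}(x,K)^2}-1\Big)\Big\}.$$
This function is admissible and decreases to $\mathbf 1_K$ as $k\to\infty$, so (9) gives the bound for $K$. A Borel convex set can be approximated from inside by compact sets under both laws. The convex hulls of those compact sets are compact convex subsets of it, so the bound extends to all Borel convex sets.

**Increasing sets.** Let $q=1$ and $f_T=\mathbf 1_K$, and define $f_t$ by the same recursion. Each section $\psi=f_t(x,\cdot)$ is nondecreasing. With $a=\gamma\psi$,
$$(\psi(y)-a)^2\min\{\Phi(y),\bar\Phi(y)\}\le\gamma(\psi^2)-a^2.$$
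The minimum is at least $ce^{-2y^2/3}$, so $[\psi]^2\le C(\gamma(\psi^2)-a^2)$. The argument leading to (9) now applies with $\Psi_f=f^2$. ∎

## Appendix B. Normal Approximation for Studentized BOLS

We use the following result [12, Theorem 2.3]; see also [5, Theorem 7.4]. Let $\xi_i$ be independent and centered, let $0<\nu\le1$, and put
$$W=\sum_i\xi_i,\qquad V^2=\sum_i\xi_i^2,\qquad\ell=\frac{\sum_i\mathbb E|\xi_i|^{2+\nu}}{(\mathbb EV^2)^{1+\nu/2}}.$$
Then, with an absolute constant $C$,
$$|\mathbb P(W\ge xV)-\bar\Phi(x)|\le C\ell(1+x)^{2+\nu}\bar\Phi(x)\quad\text{for }0\le x\le\ell^{-1/(2+\nu)}. \tag{10}$$

**Lemma 5.** *Under Conditions 1 and 2, the law of the statistic $Z_t$ in (2) given $\mathcal G_{t-1}$ is $CMh_t^{\nu/2}$-normal.*

**Proof:** Condition on $\mathcal G_{t-1}$, drop the index $t$, and let $r=Mh^{\nu/2}$. Every law is 1-normal, so we may assume that $r$ is below a small absolute constant. Then $h\le r^2$ is small and the design is nonsingular.

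Rescale so that $\sigma=1$ and $\sum_iw_i^2=1$. Let $P$ be the orthogonal projection onto the column space of the design, so that $P_{ii}=h_i$. Since $Pw=w$, we have $w_i^2\le h_i\le h$. Put $\xi_i=w_i\epsilon_i$. Then $\mathbb EV^2\ge1$ and $\ell\le\sum_i\mathbb E|\xi_i|^{2+\nu}\le r$.

**Step 1: The self-normalized sum.** Use (10) for $x\le r^{-1/3}$. For larger $x$, monotonicity shows that both tails in (10) are at most $C\bar\Phi(r^{-1/3})\le Cr^2$. Hence
$$|\mathbb P(W\ge xV)-\bar\Phi(x)|\le Cre^{-0.45x^2}+Cr^2\quad\text{for all }x\ge0. \tag{11}$$

**Step 2: The normalizer is rarely small.** Let $k=(4r)^{1/\nu}\le4r$. The sum $\sum_i\xi_i^2\mathbf 1\{|\xi_i|\le k\}$ has mean at least $1-r/k^\nu=3/4$. Its variance is at most $k^{2-\nu}r=k^2/4\le4r^2$. Chebyshev's inequality gives $\mathbb P(V^2<1/2)\le64r^2$.

**Step 3: Residuals can replace errors.** With $D=\operatorname{diag}(w_i^2)$,
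$$\sum_iw_i^2\hat\epsilon_i^2-V^2=\epsilon^\top J\epsilon,\qquad J=PDP-PD-DP.$$
Each of $PDP$, $PD$ and $DP$ has diagonal entries in $[0,h^2]$ and trace at most $h$. Also $\|PD\|_F^2=\sum_iw_i^4h_i\le h^2$. Therefore
$$\max_i|J_{ii}|\le3h^2,\qquad\sum_i|J_{ii}|\le3h,\qquad\|J\|_F\le3h.$$
Since $\mathbb E\epsilon_i^2\le M$, the mean of $\epsilon^\top J\epsilon$ is at most $3Mh\le3r$ in absolute value. Its off-diagonal part has variance at most $18M^2h^2$. That part therefore exceeds $r$ in absolute value with probability at most $18h^{2-\nu}\le18r^2$.

For the diagonal part we use the von Bahr–Esseen inequality [1]: $\mathbb E|\sum Y_i|^s\le2\sum\mathbb E|Y_i|^s$ for independent centered $Y_i$ and $1\le s\le2$. With $s=1+\nu/2$, and using $r^s\ge r^2$,
$$\mathbb P\Big(\Big|\sum_iJ_{ii}(\epsilon_i^2-\mathbb E\epsilon_i^2)\Big|>r\Big)\le\frac{CMh^{1+\nu}}{r^s}\le Ch\le Cr^2.$$
Thus $\mathbb P(|\epsilon^\top J\epsilon|>5r)\le Cr^2$.

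**Step 4: Conclusion.** The factors $(1-h_i)^{-1}$ in (2) lie in $[1,1+2h]$. By Steps 2 and 3, outside an event of probability $Cr^2$ we have $V>0$ and $|\sqrt{\hat v}/V-1|\le C_1r$. We may assume $C_1r\le0.05$. For $x\ge0$,
$$\mathbb P\big(W\ge(1+C_1r)xV\big)-Cr^2\le\mathbb P(Z\ge x)\le\mathbb P\big(W\ge(1-C_1r)xV\big)+Cr^2.$$
Combine this with (11), the inequality $0.45\cdot0.95^2>2/5$, and the bound $|\bar\Phi((1\pm C_1r)x)-\bar\Phi(x)|\le C_1rx\phi(0.95x)$. We obtain
$$|\mathbb P(Z\ge x)-\bar\Phi(x)|\le Cre^{-2x^2/5}+Cr^2.$$
The same holds for $-Z$, and for strict inequalities by taking limits. The error for an interval is at most the sum of the tail errors at its finite endpoints. ∎

**Proof of Theorem 3:** The first bound follows from Lemma 5 and Theorem 1 with $q=1$.

For the second, enlarge the filtration by independent standard normals $G_t$, with $G_t$ revealed at time $t$. Replace $Z_t$ by $G_t$ on the $\mathcal G_{t-1}$-measurable event $\{\sum_{s\le t}h_s^\nu>b\}$, and take $\tau_t=0$ there. The modified sequence has $\sum_t\tau_t^2\le CM^2b$ and equals $Z$ on $\{B\le b\}$. Apply Theorem 1 to it. ∎

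## Appendix C. Normal Approximation for Contextual Bandits

Constants in Lemma 6 and in the proof of Theorem 4 depend only on $q$. The proof of the lemma is Cramér's exponential tilting argument (see [16]), applied cube by cube.

**Lemma 6.** *Let $W=\sum_i\xi_i$ be a sum of independent centered vectors in $\mathbb R^q$, with $\operatorname{Cov}(W)=I_q$ and $\sum_i\mathbb E|\xi_i|^4\le r^2$. Then the law of $W$ is $Cr$-normal.*

**Proof:** We may assume that $r$ is small. Let $\bar W=\sum_i\xi_i\mathbf 1\{|\xi_i|\le1\}$, so that $\mathbb P(\bar W\ne W)\le r^2$. The function $\Lambda(z)=\log\mathbb Ee^{\langle z,\bar W\rangle}$ satisfies $|\nabla\Lambda(0)|\le r^2$ and $\|\nabla^2\Lambda(0)-I_q\|\le2r^2$.

Let $\mathbb P_z$ be the law tilted by $e^{\langle z,\bar W\rangle}$. The truncated summands remain independent under $\mathbb P_z$, and the tilted law of each has density at most $e^{2|z|}$ relative to its original law. By Cauchy–Schwarz, $\sum_i\mathbb E|\xi_i|^3\le\sqrt q\,r$. So the third absolute central moments under $\mathbb P_z$ sum to at most $Cre^{2|z|}$. This also bounds the third derivatives of $\Lambda$ at $z$. Integrating from the origin gives
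$$\big|\Lambda(z)-|z|^2/2\big|+|\nabla\Lambda(z)-z|+\|\nabla^2\Lambda(z)-I_q\|\le Cre^{2|z|}. \tag{12}$$

Let $m=\lceil2\sqrt{\log(1/r)}\rceil$. For small $r$, the right side of (12) is uniformly small on $\|z\|_\infty\le m$. For such $z$, apply Bentkus's bound from Section 2 under $\mathbb P_z$, and compare $\mathcal N(\nabla\Lambda(z)-z,\nabla^2\Lambda(z))$ with $\gamma$ in total variation. It follows that the law of $\bar W-z$ under $\mathbb P_z$ is within $Cre^{2|z|}$ of $\gamma$ on convex sets.

For $z\in\mathbb Z^q$ with $\|z\|_\infty\le m$, let $Q_z=z+[-\frac12,\frac12)^q$. For convex $A$,
$$\mathbb P(\bar W\in A\cap Q_z)=e^{\Lambda(z)-|z|^2}\,\mathbb E_zk(\bar W-z),\qquad k(y)=e^{-\langle z,y\rangle}\mathbf 1\{y+z\in A\cap Q_z\}.$$
The function $k$ has convex upper level sets, is at most $e^{\sqrt q|z|}$, and satisfies $\gamma k=e^{|z|^2/2}\gamma(A\cap Q_z)$. Integrating over its level sets and using (12) gives
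$$|\mathbb P(\bar W\in A\cap Q_z)-\gamma(A\cap Q_z)|\le Cre^{C|z|-|z|^2/2}. \tag{13}$$
By subtraction, a bound of the same form holds for $Q_z\setminus A$. By (12) and Chernoff's bound, the complement of the union of these cubes has mass at most $Ce^{-m^2/2}\le Cr^2$ under both laws.

If $\partial A$ is empty there is nothing to prove. Otherwise let $R=\operatorname{dist}(0,\partial A)$. Either $A$ or its complement avoids the open ball of radius $R$ about the origin. Sum the bounds (13) for that set, noting that only cubes with $|z|\ge R-\sqrt q$ contribute. The total error is at most $Cre^{-2R^2/5}+Cr^2$. ∎

**Proof of Theorem 4:** Condition on $\mathcal G_{t-1}$ and drop the index $t$. If the design is singular, then $h=1$ and the conditional law is trivially $M\sqrt h$-normal, since $M\ge1$.

Otherwise $Z^\circ=\sum_i\xi_i$ with $\xi_i=v^{-1/2}w_i\epsilon_i$. The numbers $a_i=w_i^\top(\sum_jw_jw_j^\top)^{-1}w_i$ are the diagonal entries of the projection onto a $q$-dimensional subspace of the column space of the design. Hence $a_i\le h$ and $\sum_ia_i=q$. Since $v\succeq\sigma^2\sum_jw_jw_j^\top$,
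$$\sum_i\mathbb E|\xi_i|^4\le M^2\sum_ia_i^2\le qM^2h.$$
By Lemma 6, the conditional law is $CM\sqrt h$-normal. Conclude as in the proof of Theorem 3. ∎

**Proof of Corollary 1:** We use the matrix Chernoff bound [19]. It states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose mean is at least $\mu I_d$, has smallest eigenvalue at most $\mu/2$ with probability at most $de^{-\mu/(8R)}$.

Apply it to the Gram matrix of each of the two arms, conditionally on the earlier batches, with $R=du^2$ and $\mu=l\,n_t\underline\pi_t$. When both smallest eigenvalues exceed $\mu/2$, we have $h_t\le2/m_t$. Since $h_t\le1$ always and $m_t\ge16\log d$,
$$\mathbb Eh_t\le\frac2{m_t}+2de^{-m_t/8}\le\frac2{m_t}+2e^{-m_t/16}\le\frac{34}{m_t}.$$
Now use $\mathbb Eh_t^\nu\le(\mathbb Eh_t)^\nu$ in Theorems 3 and 4. ∎

## Appendix D. Non-Normality with Too Many Batches

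### D.1 An Expansion for One Batch

We derive a smooth-function form of the classical expansion for Student's statistic [10], uniformly in the two counts. Condition on $\mathcal G_{t-1}$, drop the index $t$, and suppose that $h$ is small.

The signed errors $\zeta_i=(2A_i-1)\epsilon_i$ are i.i.d. centered Bernoulli$(1/4)$ variables, with variance $3/16$ and third moment $3/32$. Let $\bar\zeta_k$ be their average in arm $k$, and put
$$v=\frac3{16}\Big(\frac1{N_0}+\frac1{N_1}\Big),\qquad W=\frac{\bar\zeta_0+\bar\zeta_1}{\sqrt v},\qquad Y=\sum_{k=0}^1\frac{\bar\zeta_k}{2vN_k}.$$
When $\hat v>0$ we have $Z=W\sqrt{v/\hat v}$. Moreover
$$\hat v=\sum_k\frac{3/16+\bar\zeta_k/2-\bar\zeta_k^2}{N_k-1}=v(1+Y+Q),\qquad|Q|\le C(h+\bar\zeta_0^2+\bar\zeta_1^2).$$
Direct calculation gives
$$\kappa:=\mathbb EW^3=\mathbb E[WY]=\frac2{\sqrt3}\,\frac{N_0^{-2}+N_1^{-2}}{(N_0^{-1}+N_1^{-1})^{3/2}}\in\big[\sqrt{h/3},\,C\sqrt h\big].$$

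Let $\mathcal E=\{\max_k|\bar\zeta_k|\le c_1\}$, with $c_1$ small enough that $|Y|+|Q|\le1/2$ on $\mathcal E$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le4e^{-2c_1^2/h}$. Put $\tilde Z=Z\mathbf 1_{\mathcal E}$.

**Lemma 7.** *Let $G\sim\mathcal N(0,1)$. For smooth $\varphi$ with $\|\varphi\|:=\max_{1\le j\le6}\sup|\varphi^{(j)}|<\infty$,*
$$\mathbb E\varphi(\tilde Z)-\mathbb E\varphi(G)=-\frac\kappa6\,\mathbb E\big[(2G^2+1)\varphi'(G)\big]+O(h\|\varphi\|). \tag{14}$$

**Proof:** Taylor's formula gives $|\tilde Z-W+WY/2|\le C|W|(Y^2+|Q|+\mathbf 1_{\mathcal E^c})$. Since $\mathbb E\bar\zeta_k^4\le Ch^2$, the right side has mean $O(h)$. Also $\mathbb E(WY)^2=O(h)$. Hence, with $k(x)=x\varphi'(x)$,
$$\mathbb E\varphi(\tilde Z)=\mathbb E\varphi(W)-\tfrac12\mathbb E[Yk(W)]+O(h\|\varphi\|).$$

Write $W=\sum_i\xi_i$ and $Y=\sum_i\upsilon_i$, where $\xi_i$ and $\upsilon_i$ are positive multiples of $\zeta_i$. They satisfy $|\xi_i|\le C\sqrt h$ and $|\upsilon_i|\le C\sqrt h|\xi_i|$.

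Replace the $\xi_i$ one at a time by Gaussians of the same variance, and let $W_i$ be the $i$th hybrid sum with its $i$th term omitted. Expansion to fourth order gives
$$\mathbb E\varphi(W)-\mathbb E\varphi(G)=\tfrac16\sum_i\mathbb E\xi_i^3\;\mathbb E\varphi'''(W_i)+O(h\|\varphi\|).$$
Expanding $k$ around $W-\xi_i$ gives
$$\mathbb E[Yk(W)]=\sum_i\mathbb E[\upsilon_i\xi_i]\;\mathbb Ek'(W-\xi_i)+O(h\|\varphi\|).$$
Here we used that the first four derivatives of $k$ are bounded by $C\|\varphi\|(1+|x|)$.

A second replacement, to third order, shows that $\mathbb E\varphi'''(W_i)$ and $\mathbb Ek'(W-\xi_i)$ are within $O(\sqrt h\|\varphi\|)$ of
$$\mathbb E\varphi'''(G)=\mathbb E[(G^2-1)\varphi'(G)]\quad\text{and}\quad\mathbb Ek'(G)=\mathbb E[G^2\varphi'(G)],$$
respectively. In each of the two sums above, the coefficients are positive and add up to $\kappa=O(\sqrt h)$. Substitution gives (14). ∎

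### D.2 Proof of Theorem 2

**Part (a).** Let $T'$ be the first index at which $\sum_{t\le T'}b_t\ge b_*$, or $T'=T$ if there is none. Put $b=\sum_{t\le T'}b_t\le2b_*$ and $a_t=\sqrt{b_t/b}$. With independent standard normals $G_s$, let
$$S_t=\sum_{s\le t}a_sZ_s+\sum_{t<s\le T'}a_sG_s.$$

Apply (14), conditionally on $\mathcal G_{t-1}$ and $(G_s)_{s>t}$, to the function $\varphi(z)=\Phi(S_{t-1}-a_tG_t+a_tz)$. Since $0\le\varphi\le1$, replacing $\tilde Z_t$ by $Z_t$ costs $O(h_t)$. Therefore
$$\mathbb E\Phi(S_t)-\mathbb E\Phi(S_{t-1})\le-\frac{a_t\sqrt{b_t}}{6\sqrt3}\,\mathbb E\phi(S_{t-1})+Cb_t.$$

By Theorem 1 and Lemma 5, the distribution function of $S_{t-1}$ is within $C\sqrt b$ of $\Phi$. For small $b_*$ it follows that $\mathbb E\phi(S_{t-1})\ge1/(2\sqrt\pi)-C\sqrt b\ge1/4$. Summing over $t\le T'$, and decreasing $b_*$ if necessary,
$$\mathbb E\Phi(S_{T'})-\tfrac12\le-\frac{\sqrt b}{24\sqrt3}+Cb\le-c\sqrt b.$$
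The left side equals $\int\{\Phi(x)-\mathbb P(S_{T'}\le x)\}\phi(x)\,dx$. So some half-space $\{z:\sum_{t\le T'}a_tz_t\le x\}$ has error at least $c\sqrt b$. Finally, $b\ge\min(b_*,\sum_tb_t)$.

**Part (b).** The $Z_t$ are now i.i.d., and $\kappa=\sqrt{2/(3N)}$. Whenever $\hat v>0$ we have $\hat v\ge N^{-2}$, so $|Z_t|\le2N$. Hence $\mathbb E|Z_t-\tilde Z_t|\le CNe^{-cN}$, and (14) holds for $Z_t$ itself. Taking $\varphi(z)=e^{isz}$ with $|s|\le1$ gives
$$\mathbb Ee^{isZ_t}=1-\frac{s^2}2-\frac{is}{\sqrt{6N}}+O\Big(|s|^3+\frac{|s|}N\Big).$$

If $T/N\to\lambda\in(0,\infty)$, set $s=\theta/\sqrt T$. The $T$th power converges to $\exp(-\theta^2/2-i\theta\sqrt{\lambda/6})$, which proves the first claim.

If $T/N\to\infty$, set $s=\theta\sqrt N/T$. The $T$th power converges to $e^{-i\theta/\sqrt6}$. Thus $(\sqrt N/T)\sum_tZ_t\to-1/\sqrt6$ in probability, and multiplying by $\sqrt{T/N}$ proves the second claim. ∎
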